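# Self-Coverage: Polynomial Guarantees for Data-Free Diffusion Distillation with Arbitrary Students

Claude

*Autonomous unpublished manuscript*

| Where the consistency residual is evaluated | What a small loss implies in dimension $D$ |
|---|---|
| Teacher trajectories (needs data or simulation) | The student is accurate (known) |
| Re-noised student outputs, as in CDMD | Loss $e^{-\Omega(D)}$ allows collapse to one image (Theorem 1) |
| A slightly earlier student state, jittered by $\sigma\approx D^{-1/2}$ | Squared error $\lesssim\mathrm{poly}(D)\times$ loss, for **every** student (Theorem 2) |
| The same state, with $\sigma^2\gg(\log D)/D$ | No polynomial bound holds (Theorem 3) |

*Table 1. The residual is the same in every row. Only the training states differ.*

## Abstract

Data-free distillation trains a one-step or few-step student at states that the student produces itself. The student therefore chooses where it is examined, and a small loss need not mean that it agrees with the teacher. Existing guarantees assume that the training states cover the teacher's, or pay a factor exponential in a Lipschitz constant. We show that neither is needed once the states are drawn correctly. Our sampler evaluates the student once, at a slightly noisier time, and adds Gaussian jitter of relative size about $D^{-1/2}$. For the exact flow of any bounded data distribution, the resulting loss bounds the squared error **linearly**, with a constant **polynomial** in the dimension. No bound on the student's outputs or derivatives is required. The result extends to deterministic teachers with bounded Fisher information, and to arbitrary stochastic teachers. The choice of states is essential. With the states of Consistent Distribution Matching Distillation, every teacher has a student that outputs a single image at exponentially small loss. Our own guarantee fails once the jitter exceeds order $\sqrt{(\log D)/D}$.

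## 1 Introduction

Diffusion and flow models generate samples by integrating an ordinary differential equation (Lipman et al., 2023). Distillation replaces the integration by a learned flow map (Song et al., 2023; Boffi et al., 2024; Geng et al., 2025). A common objective asks that the student's prediction stay constant along the teacher's velocity. If this consistency residual is small on teacher trajectories, the student is accurate. Sampling those trajectories, however, requires the teacher's training data or a simulation.

Consistent Distribution Matching Distillation (CDMD; Fu et al., 2026) evaluates the residual at states bootstrapped from the student. Fu et al. prove that vanishing loss implies Wasserstein convergence, provided that the teacher's state law is contiguous to the training law. This hypothesis says that the student does not avoid regions that the teacher visits, which is much of what one wants to conclude. The theorem also gives no rate.

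There is an obvious obstacle to removing the hypothesis. Suppose the student has lost track of a fraction $\beta$ of the teacher's trajectories. The training law then misses mass $\beta$, so it seems that another fraction $\beta$ can be lost unnoticed at the next time step. Over $N$ steps this gives a factor $2^N$. Grönwall's inequality only trades it for a factor exponential in a Lipschitz constant. We therefore ask: *can a loss measured only at a student's own states certify that student in high dimension, whatever its architecture?*

It can, through an effect that we call **self-coverage**. A trajectory that the student still tracks generates training states around itself. It can escape supervision only where tracked trajectories are heavily outnumbered by lost ones, and few tracked trajectories can lie in such places. The factor $2$ per step becomes $1+1/N$, which stays bounded over the whole horizon.

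We make three contributions.

1. We give a data-free, simulation-free sampler whose loss controls the error of every student linearly, with polynomial constants. One-step Wasserstein bounds, any-step total variation bounds and a finite-sample training guarantee follow.
2. We show that the states used by CDMD give no such guarantee, for any teacher. For our sampler we determine the largest admissible order of the jitter.
3. We extend the guarantee to learned and guided teachers. For stochastic samplers, both the teacher's drift and the student may be arbitrary measurable maps.

## 2 Background

Throughout, $\gamma=\mathcal N(0,I_D)$, and $C,c>0$ are absolute constants.

**Flow matching and teachers.** For $t\in(0,1]$ write $\lambda=(1-t)/t$. A *teacher* is a $C^1$ clean-image predictor $\mu:\mathbb R^D\times[0,\infty)\to\mathbb R^D$ with $\|\mu\|\le B$, where $B\ge1$. Its velocity is
$$v(x,t)=\big(x-\mu(x/t,\lambda)\big)/t .$$
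Let $\Phi(x,t,r)$ be its flow map from time $t$ to time $r$. For $z\sim\gamma$, let $X_t=\Phi(z,1,t)$, with law $p_t$. The rescaled trajectory $W_\lambda=X_t/t$ has a positive density $\rho_\lambda$, and
$$\frac{d}{d\lambda}W_\lambda=\mu(W_\lambda,\lambda),\qquad \frac d{d\lambda}\log\rho_\lambda(W_\lambda)=-\operatorname{div}\mu(W_\lambda,\lambda).\tag{1}$$

The teacher is *exact* if $\mu(w,\lambda)=\mathbb E[x_0\mid\lambda x_0+x_1=w]$, where $x_0\sim p_0$ and $x_1\sim\gamma$ are independent. Here $p_0$ is any distribution on the ball of radius $B$, possibly discrete or singular. In this case $W_\lambda$ has the law of $\lambda x_0+x_1$. Moreover $\operatorname{div}\mu\ge0$, because $\nabla\mu$ is $\lambda$ times a posterior covariance.

**Students and the consistency residual.** A *student* is a map $f(x,t,r)$ that is locally Lipschitz in $(x,t)\in\mathbb R^D\times[r,1]$ and satisfies $f(x,r,r)=x$. No Lipschitz constant enters our guarantees. Writing $f=x-(t-r)u$, the CDMD residual is
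$$\mathcal R_f=u+(t-r)(\partial_tu+\nabla u\,v)-v=-(\partial_tf+\nabla f\,v).$$
For $r>0$ and almost every $z$, integration along the teacher trajectory gives
$$f(X_t,t,r)-X_r=-\int_r^t\mathcal R_f(X_s,s,r)\,ds.\tag{2}$$

**Bootstrapped states.** With independent $z,\varepsilon\sim\gamma$ and $0\le s\le t<1$, set
$$x^{(s)}_t=\frac{1-t}{1-s}f(z,1,s)+\frac{t-s}{1-s}\varepsilon,\qquad x_t^{\rm CDMD}=m\,x^{(0)}_t+(1-m)\,x_t^{(s)}.\tag{3}$$
We let $(r,t,s,m)$, with $r\le t$ and $m\in[0,1]$, have any law independent of $(z,\varepsilon)$. This includes both the re-noising formula and Algorithm 1 of Fu et al. The loss is $\mathcal L_{\rm CDMD}(f)=\mathbb E\|\mathcal R_f(x_t^{\rm CDMD},t,r)\|^2$. Stop-gradients do not change its value.

## 3 Self-Covering Distillation

We first explain why the states (3) must be changed. We then give the new sampler and its guarantee, and locate the correct scale for its noise. All proofs are in the appendices.

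### 3.1 Collapse is invisible on re-noised states

**Theorem 1 (Invisible collapse).** *Fix any teacher, any point $x^\star$ with $\|x^\star\|\le B$, and any law of $(r,t,s,m)$ with $\mathbb E[t^{-2}]<\infty$. There is a student, $C^1$ in $(x,t)$ for $t>r$, with the following properties.*

*(a) With probability at least $1-e^{-D/2}$, $\|f(z,1,r)-(1-r)x^\star\|\le3r\sqrt D$ for all $r$. In particular, $f(z,1,0)=x^\star$.*

*(b) The residual at $x_t^{\rm CDMD}$ is exactly zero with probability at least $1-3e^{-D/2}$, and*
$$\mathcal L_{\rm CDMD}(f)\le C(B^2+D)\,\mathbb E[t^{-2}]\,e^{-D/4}.$$

*(c) For $r>0$, the norm of its average velocity exceeds the teacher's by at most $2B+6\sqrt D$, and $\operatorname{Lip}f(\cdot,t,r)\le\operatorname{Lip}\Phi(\cdot,t,r)+2$. For $r=0$ these bounds hold without the teacher terms.*

Logit-normal time laws satisfy the moment condition. By (b), gradient training started at this student typically receives no signal for exponentially many samples.

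The cause is geometric. Every state in (3) is a convex combination of student outputs and prior noise. A student can therefore confine its training states to a convex region of space-time and place all its errors outside.

### 3.2 A sampler that certifies every student

**Training states.** Fix a stopping time $\tau\in(0,1/2]$, a confidence parameter $\ell\ge1$ and a jitter $\sigma\in(0,1/2]$. Define
$$N=\Big\lceil\frac{B\sqrt\ell}{\tau\sigma}\Big\rceil,\quad h=\frac{1-\tau}{\tau N},\quad\lambda_k=kh,\quad t_k=\frac1{1+\lambda_k},\quad\theta_0=\frac{\tau\sigma}{\sqrt\ell}.$$
Thus $1=t_0>\dots>t_N=\tau$, $Bh\le\sigma/\sqrt\ell$ and $B/\theta_0\le N$. For $t\in(t_{k+1},t_k]$, the training state is
$$\hat x_t=\frac t{t_k}\,f(z,1,t_k)+\sigma t\,\varepsilon.\tag{4}$$
It costs one student evaluation. Unlike (3), it reads the student at a *noisier* time than $t$, and its noise comes with no pull toward the student's clean output.

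**Training objective.** Draw $r$ uniformly from $\{t_1,\dots,t_N\}$ and $t$ uniformly from $[r,1]$. Set
$$\mathcal L(f)=\mathbb E\|\mathcal R_f(\hat x_t,t,r)\|^2,\qquad\mathcal L_{\rm T}(f)=\mathbb E\|\mathcal R_f(X_t,t,r)\|^2 .$$
The first loss is data-free and simulation-free. The second is the ideal loss on teacher rollouts. We measure error by the worst jump along a teacher trajectory:
$$\Delta=\max_{1\le j\le N}\ \sup_{t\in[t_j,1]}\|f(X_t,t,t_j)-X_{t_j}\|,\qquad\mathcal E(f)=\mathbb E\min\{\Delta^2,B^2\}.$$

**Theorem 2 (Certification without coverage).** *Let the teacher be exact and take $\sigma=1/(2\ell\sqrt D)$, so that $N=\lceil2B\sqrt D\,\ell^{3/2}/\tau\rceil$.*

*(a) For every student and every $\theta\in(0,\theta_0]$,*
$$\mathbb E\min\{\Delta^2,\theta^2\}\le CN^2\mathcal L(f)+11Ne^{-\ell}\theta^2.\tag{5}$$
*Consequently,*
$$\mathcal E(f)\le CN^4\mathcal L(f)+11B^2Ne^{-\ell}.\tag{6}$$

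*(b) Conversely, if $\|\mathcal R_f\|\le M$, then*
$$\mathcal L(f)\le C(1+M^2N^3)\,\mathcal L_{\rm T}(f)+CM^2e^{-\ell}.$$

The additive term in (6) is below $\delta$ for $\ell$ of order $\log(BD/(\tau\delta))$. Part (a) controls the transport map itself, however sensitive that map is to its input.

Together, the two parts give an oracle inequality. Over any class with bounded residuals, the minimizer of $\mathcal L$ has error at most a polynomial multiple of the best *teacher-rollout* loss in the class, plus terms proportional to $e^{-\ell}$. The class need not represent the teacher away from its trajectories.

### 3.3 Scale of the jitter

More noise might seem to give more coverage. In high dimension, too much noise moves a point off the thin shell on which it started.

**Theorem 3 (Jitter threshold).** *Let $\sigma\in(0,1/2]$ be arbitrary.*

*(a) For every exact teacher and every student, (5) holds with $C$ replaced by $Ce^{2\sigma^2D+\ell}$.*

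*(b) For the exact teacher of a point mass at the origin, some student has*
$$\mathcal L(f)\le Ce^{-c\sigma^2D},\qquad\mathbb P\big(\Delta\ge\tau\sigma\sqrt D/64\big)\ge1-Ce^{-c\sigma^2D}.$$

Suppose $B$, $1/\tau$ and $1/\sigma$ are polynomial in $D$, and $\ell$ is a large multiple of $\log D$. Then an inverse-polynomial loss certifies all students if and only if $\sigma^2=O((\log D)/D)$.

## 4 Consequences and Extensions

The two corollaries use the setting of Theorem 2.

**Sampling.** Let $\Pi$ be the projection onto the ball of radius $B$. For multi-step sampling, choose $1\le j_1<\dots<j_n\le N$ and start from $z$. At stage $i$, with $j=j_i$, jump to time $t_j$ with the student. Then return one grid step with the forward kernel
$$x\mapsto t_{j-1}\Big(c_j\,x/t_j+\sqrt{1-c_j^2}\;\varepsilon\Big),\qquad c_j=(j-1)/j.\tag{7}$$

**Corollary 4 (One step and any number of steps).**

*(a) The law of $\Pi f(z,1,\tau)$ is within Wasserstein-2 distance $2\sqrt{\mathcal E(f)}+\tau\sqrt{B^2+D}$ of $p_0$.*

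*(b) The $n$-stage output is within total variation distance $n\tau^{-1}\sqrt{N\mathcal E(f)}$ of $p_{t_{j_n-1}}$.*

**Training.** At round $i$, a learner holds a student $f_i$ and draws one detached training sample from it. One teacher query then determines $c_i(f)$, the squared residual of any $f$ at that sample.

**Corollary 5 (Finite-sample guarantee).** *Suppose a student $f^\circ$ has residual norm at most $\epsilon_0$ at all drawn samples, and $\sum_{i\le n}[c_i(f_i)-c_i(f^\circ)]\le\mathrm{Reg}_n$. Then*
$$\frac1n\sum_{i\le n}\mathbb E\,\mathcal E(f_i)\le CN^4\Big(\epsilon_0^2+\frac{\mathrm{Reg}_n}n\Big)+11B^2Ne^{-\ell}.$$

The residual is linear in $f$, so standard regret bounds apply.

- For a finite class $\mathcal F\ni f^\circ$ with residuals bounded by $M$, the exponentially weighted average student has $\mathrm{Reg}_n\le2M^2\log|\mathcal F|$.
- For students affine in a parameter from a convex set of diameter $\Theta$, with gradients of $c_i$ bounded by $G$, projected gradient descent has $\mathrm{Reg}_n\le C\Theta G\sqrt n$ (Zinkevich, 2003).

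In both cases, polynomially many teacher queries suffice to approach the approximation term, with no warm start.

**Learned and guided teachers.** A deterministic teacher needs only some regularity of its own marginals. A stochastic teacher needs none. To state the second case, let $N\ge1$ be arbitrary and consider the chain
$$W_0\sim\gamma,\qquad W_{k+1}=T_k(W_k)+\kappa_k\zeta_k\quad(0\le k<N).$$
The maps $T_k$ are measurable, the $\zeta_k\sim\gamma$ are independent, and $\kappa_k\ge\kappa$ for some $\kappa\in(0,1]$. This includes the noisy steps of DDPM with any network and any guidance.

A student is now a family of measurable maps $F_{k,j}(w)$ that may also read $\zeta_k,\dots,\zeta_{j-1}$, with $F_{j,j}(w)=w$. Define
$$R_{k,j}(w)=F_{k,j}(w)-F_{k+1,j}\big(T_k(w)+\kappa_k\zeta_k\big),\qquad\Delta'=\max_{k<j}\|F_{k,j}(W_k)-W_j\|.$$
Let $\mathcal L'$ be the average of $\mathbb E\|R_{k,j}(F_{0,k}(W_0)+\sigma\varepsilon)\|^2$ over $0\le k<j\le N$.

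**Theorem 6 (General teachers).**

*(a) Consider a teacher as in Section 2 with $-\operatorname{div}\mu\le\Lambda$ and Fisher information $4\int\|\nabla\sqrt{\rho_\lambda}\|^2\le I$ for $\lambda\le\lambda_N$. Take $\sigma\le\min\{1/2,1/\Lambda\}$ and $\ell=2\log(1/\sigma)$. For every student and every $\theta\in(0,\theta_0]$,*
$$\mathbb P(\Delta\ge\theta)\le\frac{CN^2\mathcal L(f)}{\sigma^2\theta^2}+\frac{CB(1+I)\,\sigma\sqrt\ell}{\tau}.$$

*(b) Consider any chain as above, and take $\sigma=\kappa/(2\ell\sqrt D)$. For every student and every $\theta\in(0,\sigma/\sqrt\ell]$,*
$$\mathbb E\min\{\Delta'^2,\theta^2\}\le CN^4\mathcal L'+11Ne^{-\ell}\theta^2.$$

## 5 Related Work

**Trajectory distillation.** Boffi et al. (2024) bound the Wasserstein error by a Lagrangian loss, with a Grönwall factor, and by an Eulerian loss evaluated on the teacher's marginals. Identity (2) is the basis of the latter bound. BOOT (Gu et al., 2023), FreeFlow (Tong et al., 2025) and CDMD train without data. The closest guarantees for student-generated states are those of Fu et al. (2026) and Li et al. (2026), and both assume coverage.

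Yakovlev (2026) and Wang et al. (2026) give statistical guarantees when data are available. Wang et al. also show that averaging the residual over a continuum of destinations can miss the error at a given destination. Our grid avoids this.

**Imitation learning.** Corollary 5 uses the online-learning reduction of Ross et al. (2011). Errors can compound exponentially in continuous control (Simchowitz et al., 2025). Noise injection is a known remedy (Laskey et al., 2017), which Zhang et al. (2025) analyze for smooth dynamics using noisy expert rollouts. We use no expert rollouts and no quantitative smoothness of the learner.

Three devices in our proofs have precedents. Conditioning on a noisy copy of the state resembles the replica coupling of Block et al. (2023). Step 4 of Proposition A.1 is a relative form of the splitting lemma (Pointcheval and Stern, 2000). Re-noising to turn displacement into statistical distance is standard; see Jain and Zhang (2025).

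## 6 Conclusion

A student can be certified at states of its own making, provided that they are read slightly earlier along its path and jittered at the right scale. The coverage that the argument needs then follows from the loss, at polynomial cost. Re-noising toward the student's own output can instead conceal complete collapse. The optimal polynomial, and the behavior of the sampler on image models, remain open.

## Appendix A: Proofs

Let $\varphi$ be the density of $\mathcal N(0,\sigma^2I_D/2)$, so that $\varphi*\varphi$ is the density of $\sigma\varepsilon$. Write
$$J_k=[\lambda_k,\lambda_{k+1}],\qquad W_k=W_{\lambda_k},\qquad Y_k=f(z,1,t_k)/t_k,$$
$$\bar\rho_k=\rho_{\lambda_k}*\varphi,\qquad\bar q_k(a)=\mathbb E\,\varphi(a-Y_k),\qquad q_k=\bar q_k*\varphi.$$
For $t\in(t_{k+1},t_k]$, the rescaled training state $\hat x_t/t$ has density $q_k$.

### A.1 The self-coverage inequality

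**Proposition A.1.** *Let $\xi\sim\varphi$ be independent of $z$. Suppose that the teacher satisfies, for every $k<N$,*
$$\mathbb P\Big(\sup_{\lambda\in J_k}\rho_\lambda(W_\lambda)>K\bar\rho_k(W_k+\xi)\Big)\le\delta.\tag{8}$$
*Then for every student and every $\theta\in(0,\theta_0]$,*
$$\mathbb E\min\{\Delta^2,\theta^2\}\le CKN^2\mathcal L(f)+eN(\delta+3e^{-\ell})\,\theta^2.$$

Condition (8) does not involve the student.

*Proof.* **Step 1: residual energy.** Define
$$\psi(x,t)=\sum_{j:\,t_j<t}\|\mathcal R_f(x,t,t_j)\|^2,\qquad S_k=\int_{t_k}^1\psi(X_t,t)\,dt.$$
By (2) and Cauchy–Schwarz,
$$\Delta^2\le S_N,\qquad\|Y_k-W_k\|\le\sqrt{S_k}/\tau.\tag{9}$$
Since $1-t_j\le1$, the definition of $\mathcal L$ gives
$$\int_\tau^1\mathbb E\,\psi(\hat x_t,t)\,dt\le N\mathcal L(f).\tag{10}$$

**Step 2: surviving trajectories.** Draw $\xi_0,\dots,\xi_{N-1}\sim\varphi$ independently of each other and of $z$. Put $V_k=W_k+\xi_k$, which has density $\bar\rho_k$. We construct events
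$$G_0\supset H_0\supset Q_0\supset G_1\supset\dots\supset G_N,$$
where $G_k$ depends only on $(z,\xi_0,\dots,\xi_{k-1})$ and implies $S_k\le\theta^2$. Let $G_0$ be the whole space.

Given $G_k$, let $H_k$ be the part of $G_k$ on which

1. $\varphi(V_k-W_k)\le e^3\varphi(V_k-Y_k)$;
2. $\varphi(V_k-W_k)\le e^3\varphi(V_k-W_\lambda)$ for all $\lambda\in J_k$;
3. $\rho_\lambda(W_\lambda)\le K\bar\rho_k(V_k)$ for all $\lambda\in J_k$.

Write $\mathbf 1_{H_k}(a)$ for the indicator of $H_k$ with $V_k$ set to $a$, and similarly for $Q_k$. A version of $\mathbb P(H_k\mid V_k=a)$ is
$$g_k(a)=\frac{\mathbb E[\mathbf 1_{H_k}(a)\,\varphi(a-W_k)]}{\bar\rho_k(a)}.$$
Condition 1 implies
$$\bar\rho_k\,g_k\le e^3\bar q_k.\tag{11}$$
Finally, set
$$Q_k=H_k\cap\Big\{g_k(V_k)\ge\frac1{N+1}\Big\},\qquad G_{k+1}=Q_k\cap\{S_{k+1}\le\theta^2\}.$$

**Step 3: conditions 1–3 rarely fail.** For any vector $d$,
$$\log\frac{\varphi(\xi_k)}{\varphi(\xi_k-d)}=\frac{\|d\|^2-2\xi_k\cdot d}{\sigma^2}.$$
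Condition on $(z,\xi_0,\dots,\xi_{k-1})$. On $G_k$, the vector $d=Y_k-W_k$ has norm at most $\sigma/\sqrt\ell$, by (9). Hence $\|d\|^2/\sigma^2\le1$, and $-2\xi_k\cdot d/\sigma^2$ is a centered Gaussian of variance at most $2/\ell$. It exceeds $2$ with probability at most $e^{-\ell}$. This handles condition 1.

For condition 2, take $d=W_\lambda-W_k$, whose norm is at most $Bh\le\sigma/\sqrt\ell$. Uniformly in $\lambda\in J_k$,
$$\frac{2|\xi_k\cdot d|}{\sigma^2}\le Z:=\frac1h\int_{J_k}\Big|\frac{2h}{\sigma^2}\,\xi_k\cdot\mu(W_b,b)\Big|\,db.$$
The integrand is the absolute value of a centered Gaussian of variance at most $2/\ell$. Jensen's inequality gives $\mathbb Ee^{\ell Z}\le2e^\ell$, so $\mathbb P(Z>2)\le2e^{-\ell}$.

Condition 3 is covered by (8). With $\delta'=\delta+3e^{-\ell}$, we obtain
$$\mathbb P(H_k^c)\le\mathbb P(G_k^c)+\delta'.\tag{12}$$

**Step 4: few survivors are hidden.** If $g<1/(N+1)$, then $g\le(1-g)/N$. Therefore
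$$\mathbb P(H_k\setminus Q_k)=\mathbb E\Big[g_k(V_k)\,\mathbf 1\Big\{g_k(V_k)<\tfrac1{N+1}\Big\}\Big]\le\frac{\mathbb E[1-g_k(V_k)]}N=\frac{\mathbb P(H_k^c)}N.\tag{13}$$

**Step 5: the other survivors are covered.** Fix $\lambda\in J_k$. Whenever $\mathbf 1_{Q_k}(a)=1$, condition 3, the definition of $Q_k$ and (11) give
$$\rho_\lambda(W_\lambda)\le K\bar\rho_k(a)\le K(N+1)\bar\rho_k(a)g_k(a)\le e^3K(N+1)\,\bar q_k(a).$$
Combining this with condition 2, for every measurable $\chi\ge0$ we get
$$\begin{aligned}
\mathbb E[\mathbf 1_{Q_k}\chi(W_\lambda)]
&=\mathbb E\int\mathbf 1_{Q_k}(a)\,\chi(W_\lambda)\,\varphi(a-W_k)\,da\\
&\le e^6K(N+1)\,\mathbb E\Big[\frac{\chi(W_\lambda)}{\rho_\lambda(W_\lambda)}\int\bar q_k(a)\,\varphi(a-W_\lambda)\,da\Big]\\
&=e^6K(N+1)\int\chi\,q_k.
\end{aligned}\tag{14}$$

**Step 6: conclusion.** Define the stopped energy
$$\tilde S=\sum_{k<N}\mathbf 1_{Q_k}\int_{t_{k+1}}^{t_k}\psi(X_t,t)\,dt.$$
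Applying (14) with $\chi(w)=\psi(tw,t)$, and then (10), yields
$$\mathbb E\tilde S\le e^6KN(N+1)\mathcal L(f).$$
The events $Q_k\setminus G_{k+1}$ are disjoint, and $\tilde S\ge S_{k+1}>\theta^2$ on each of them. Their probabilities $d_k$ thus sum to at most $\mathbb E\tilde S/\theta^2$. By (12) and (13),
$$\mathbb P(G_{k+1}^c)\le\Big(1+\frac1N\Big)\big(\mathbb P(G_k^c)+\delta'\big)+d_k.$$
Iteration gives $\mathbb P(G_N^c)\le e\,(N\delta'+\mathbb E\tilde S/\theta^2)$. On $G_N$ we have $\Delta^2\le S_N=\tilde S$. Hence
$$\mathbb E\min\{\Delta^2,\theta^2\}\le\mathbb E\tilde S+\theta^2\,\mathbb P(G_N^c)\le(1+e)\,\mathbb E\tilde S+eN\delta'\theta^2.\qquad\square$$

### A.2 Gaussian mixtures satisfy the teacher condition

**Lemma A.2.** *Let $U$ be any random vector, and let $U$, $x_1\sim\gamma$ and $\xi\sim\varphi$ be independent. Let $\rho$ be the density of $W=U+\kappa x_1$. If $p\ge1$ and $p\sigma\le\kappa/2$, then*
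$$\mathbb P\Big(\rho(W)>e^{2p\sigma^2D/\kappa^2+\ell/p}\,(\rho*\varphi)(W+\xi)\Big)\le e^{-\ell}.$$

*Proof.* By scaling, take $\kappa=1$. Comparing Gaussian densities pointwise gives
$$\rho*\varphi\ge(1+\sigma^2/2)^{-D/2}\rho\ge e^{-\sigma^2D/4}\rho.$$
Set $T=\|\xi\|^2/2+\xi\cdot\mathbb E[x_1\mid W]$. By Jensen's inequality,
$$\frac{\rho(W+\xi)}{\rho(W)}=\mathbb E\big[e^{-\xi\cdot x_1-\|\xi\|^2/2}\,\big|\,W,\xi\big]\ge e^{-T}.$$
A second application of Jensen's inequality gives
$$\mathbb Ee^{pT}\le\mathbb Ee^{p\|\xi\|^2/2+p\,\xi\cdot x_1}\le\mathbb Ee^{p^2\|\xi\|^2}=(1-p^2\sigma^2)^{-D/2}\le e^{p^2\sigma^2D}.$$
Thus $T\le p\sigma^2D+\ell/p$ except with probability at most $e^{-\ell}$. $\square$

### A.3 Proofs of Theorem 2 and Theorem 3(a)

For an exact teacher, (1) shows that $\rho_\lambda(W_\lambda)$ is nonincreasing in $\lambda$. Lemma A.2 therefore gives (8) with $\delta=e^{-\ell}$ and $K=e^{2p\sigma^2D+\ell/p}$. Taking $p=1$ in Proposition A.1 proves Theorem 3(a).

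**Theorem 2(a).** For $\sigma=1/(2\ell\sqrt D)$, take $p=\ell$. Then $K\le e^{3/2}$, which proves (5). Inequality (6) follows from
$$\min\{\Delta^2,B^2\}\le(B/\theta_0)^2\min\{\Delta^2,\theta_0^2\},\qquad B/\theta_0\le N.$$

**Theorem 2(b).** As in (10), $\mathbb ES_N\le N\mathcal L_{\rm T}(f)$. Hence $S_N>\theta_0^2$ has probability at most $N^3\mathcal L_{\rm T}(f)$. Outside this event, (9) gives $\|Y_k-W_\lambda\|\le2\sigma/\sqrt\ell$ for $\lambda\in J_k$.

Fix such a $z$ and a function $0\le\chi\le M^2$. Under $\mathcal N(Y_k,\sigma^2I)$, the log likelihood ratio against $\mathcal N(W_\lambda,\sigma^2I)$ is Gaussian with mean at most $2$ and variance at most $4/\ell$. It exceeds $5$ with probability at most $e^{-\ell}$. So
$$\mathbb E_\varepsilon\,\chi(Y_k+\sigma\varepsilon)\le e^5\,\mathbb E_\varepsilon\,\chi(W_\lambda+\sigma\varepsilon)+M^2e^{-\ell}.$$

Unconditionally, $W_\lambda+\sigma\varepsilon$ has the law of $\lambda x_0+\sqrt{1+\sigma^2}\,x_1$. The density ratio of $\mathcal N(0,(1+\sigma^2)I)$ to $\gamma$ at $\sqrt{1+\sigma^2}\,x_1$ is at most $e^{\sigma^2\|x_1\|^2/2}$. This is at most $e$ when $\|x_1\|\le\sqrt D+\sqrt{2\ell}$, which fails with probability at most $e^{-\ell}$. So
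$$\mathbb E\chi(W_\lambda+\sigma\varepsilon)\le e\,\mathbb E\chi(W_\lambda)+M^2e^{-\ell}.$$
Take $\chi(w)=\|\mathcal R_f(tw,t,r)\|^2$, bound it by $M^2$ on $\{S_N>\theta_0^2\}$, and average over $(r,t)$. $\square$

### A.4 Proofs of the corollaries

**Corollary 4.** For (a), we have $\|\Pi f(z,1,\tau)-\Pi X_\tau\|\le2\min\{\Delta,B\}$. The map $\Pi$ is a contraction that fixes $p_0$. The coupling $x_\tau=(1-\tau)x_0+\tau x_1$ places $p_\tau$ within Wasserstein-2 distance $\tau\sqrt{B^2+D}$ of $p_0$. The triangle inequality proves (a).

For (b), the kernel (7) maps $p_{t_j}$ to $p_{t_{j-1}}$, since $c_j\lambda_j=\lambda_{j-1}$. Suppose a stage receives an input with the teacher's law. Its jump then lands within $\Delta$ of $X_{t_j}$. In rescaled coordinates, (7) turns these two points into Gaussians with variance $1-c_j^2\ge1/N$ and means at most $\Delta/\tau$ apart. The stage therefore makes a total variation error of at most
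$$\mathbb E\min\{1,\sqrt N\Delta/\tau\}\le\tau^{-1}\sqrt{N\mathcal E(f)}.$$
Markov kernels contract total variation, so these errors add. $\square$

**Corollary 5.** The student $f_i$ is chosen before its sample is drawn, so $\mathbb Ec_i(f_i)=\mathbb E\mathcal L(f_i)$. Average (6) over $i$ and use the regret bound.

For the finite-class claim, use weights $\pi_i(f)\propto\exp(-\sum_{i'<i}c_{i'}(f)/2M^2)$ and set $f_i=\sum_f\pi_i(f)f$. The function $y\mapsto e^{-\|y\|^2/2M^2}$ is concave on $\|y\|\le M$. Hence
$$e^{-c_i(f_i)/2M^2}\ge\sum_f\pi_i(f)\,e^{-c_i(f)/2M^2}.$$
The product of the right sides telescopes and is at least $|\mathcal F|^{-1}\exp(-\sum_ic_i(f^\circ)/2M^2)$. $\square$

### A.5 Proof of Theorem 6

**(a)** Write $\rho=\rho_{\lambda_k}$ and $V=W_k+\xi$. Since $\Lambda h\le1$, (1) gives $\rho_\lambda(W_\lambda)\le e\,\rho(W_k)$ on $J_k$. Next,
$$\mathbb P\big(\rho(V)<\tfrac14\rho(W_k)\big)\le4\,\mathbb E_\xi\!\int\Big(\sqrt{\rho(w+\xi)}-\sqrt{\rho(w)}\Big)^2dw\le4\,\mathbb E_\xi\!\int(\xi\cdot\nabla\sqrt\rho)^2\le\frac{\sigma^2I}2.$$
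Also $\mathbb E[\rho(V)/\bar\rho_k(V)]=1$, so $\rho(V)\le\sigma^{-2}\bar\rho_k(V)$ except with probability at most $\sigma^2$. Thus (8) holds with $K=4e/\sigma^2$ and $\delta=\sigma^2(1+I/2)$. Apply Proposition A.1 and Markov's inequality, using $e^{-\ell}=\sigma^2$ and $N\le2B\sqrt\ell/(\tau\sigma)$.

**(b)** Let $\rho_k$ be the density of $W_k$, and put
$$Y_k=F_{0,k}(W_0),\qquad\psi_k(w)=N\sum_{j>k}\|R_{k,j}(w)\|^2,\qquad S_k=\sum_{i<k}\psi_i(W_i).$$
Telescoping gives $F_{k,j}(W_k)-W_j=\sum_{i=k}^{j-1}R_{i,j}(W_i)$. Therefore $\Delta'^2\le S_N$ and $\|Y_k-W_k\|^2\le S_k$. Each $\rho_k$ is a convolution with $\mathcal N(0,\kappa^2I)$. Lemma A.2 with $p=\ell$ thus gives (8), with $J_k$ reduced to one time, $K=e^{3/2}$ and $\delta=e^{-\ell}$.

Repeat Steps 2–6 with one change. The function $\psi_k$ and the event $G_k$ now also depend on the future noise $\zeta_{\ge k}$, so define $g_k$ by conditioning on $(V_k,\zeta_{\ge k})$.

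Step 3 is unchanged, because $\xi_k$ is independent of all other variables. Step 4 holds for any conditioning. The pair $(W_k,Y_k)$ is independent of $\zeta_{\ge k}$, so conditioning does not change $\rho_k$, $\bar\rho_k$ or $\bar q_k$. Hence (11) and (14) hold conditionally on $\zeta_{\ge k}$, and we may take $\chi=\psi_k$. For $\tilde S=\sum_k\mathbf 1_{Q_k}\psi_k(W_k)$ this gives
$$\mathbb E\tilde S\le e^6K(N+1)\sum_{k<N}\mathbb E\,\psi_k(Y_k+\sigma\varepsilon)\le CN^4\mathcal L'.$$
The rest of Step 6 completes the proof. $\square$

## Appendix B: Counterexamples

### B.1 Proof of Theorem 1

**Construction.** Let $R=2\sqrt D$ and $0<\eta\le\sqrt D$. Choose a smooth $\chi$ with $|\chi'|\le1$, such that $\chi(q)=q$ for $q\le R$ and $\chi(q)=R$ for $q\ge R+\eta$. The map $P(y)=\chi(\|y\|)\,y/\|y\|$ is smooth and $1$-Lipschitz. It equals the identity on the ball of radius $R$, and it satisfies $\|P(y)\|\le3\sqrt D$ and $\|y-P(y)\|\le\|y\|$. Define
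$$y(x,t)=\frac{x-(1-t)x^\star}t,\qquad P_t(x)=(1-t)x^\star+tP(y(x,t)),\qquad P_0\equiv x^\star,$$
$$f(x,t,r)=P_r\big(\Phi(x,t,r)\big)+x-P_t(x).$$
For $r=0$ the first term is simply $x^\star$. Clearly $f(x,r,r)=x$.

**(a)** We have $\|z\|\le R$ with probability at least $1-e^{-D/2}$. On this event $P_1(z)=z$, so $f(z,1,r)=P_r(X_r)$, and the claim follows.

**(b)** Along a teacher trajectory, the first term of $f$ is constant. Also $x-P_t(x)=t(y-P(y))$ and $dy/dt=(x^\star-\mu)/t^2$. Hence
$$-\mathcal R_f=y-P(y)+\big(I-\nabla P(y)\big)\frac{x^\star-\mu}t.$$
This vanishes when $\|y\|\le R$, and its norm is always at most $\|y\|+4B/t$.

Let $\alpha=\frac{(1-t)s}{t(1-s)}\in[0,1]$. Substitution into (3) gives
$$y(x_t^{(s)},t)=\alpha P\big(y(X_s,s)\big)+(1-\alpha)\varepsilon+\frac{1-t}{t(1-s)}\big(z-P(z)\big),$$
where the first term is absent if $s=0$. Define the events
$$\mathcal A=\{\|z\|>R\text{ or }\|\varepsilon\|>R\},\qquad\mathcal B_\eta=\{s>0,\ R<\|y(X_s,s)\|<R+\eta\}.$$
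Outside both, $y(x_t^{\rm CDMD},t)$ is a convex combination of points in the ball of radius $R$, so the residual is zero. In all cases its norm is at most
$$\Xi=\big(3\sqrt D+4B+\|z\|+\|\varepsilon\|\big)/t.$$

We have $\mathbb P(\mathcal A)\le2e^{-D/2}$. Independence of $t$ and Cauchy–Schwarz give
$$\mathbb E[\Xi^2\mathbf 1_{\mathcal A}]\le C(B^2+D)\,\mathbb E[t^{-2}]\,e^{-D/4}.$$
The events $\mathcal B_\eta$ decrease to the empty set as $\eta\downarrow0$, and $\Xi$ does not depend on $\eta$. By dominated convergence, some $\eta$ satisfies $\mathbb P(\mathcal B_\eta)\le e^{-D/2}$ and $\mathbb E[\Xi^2\mathbf 1_{\mathcal B_\eta}]\le e^{-D}$. This proves (b).

**(c)** The map $P_t$ is $1$-Lipschitz in $x$, and
$$\partial_tP_t=-x^\star+P(y)+\nabla P(y)(x^\star-y).$$
Since $\nabla P(y)y=\chi'(\|y\|)y$ vanishes for $\|y\|\ge3\sqrt D$, we get $\|\partial_tP_t\|\le2B+6\sqrt D$. Both bounds now follow from $f-x=P_r(\Phi(x,t,r))-P_t(x)$. $\square$

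### B.2 Proof of Theorem 3(b)

For this teacher $\mu=0$, so $w=x/t$ is constant along trajectories. Put
$$A=\frac{\sigma\sqrt D}{128},\qquad R_\lambda=\sqrt D-A+4A\min\{\lambda,1\},\qquad\omega(w)=\frac w{\max\{\|w\|,\sqrt D/2\}}.$$
With $b=(1-r)/r$, define
$$f(x,t,r)=r\Big(w+\omega(w)\big[(R_b-\|w\|)_+-(R_\lambda-\|w\|)_+\big]\Big).$$
This is a student for $r\ge\tau$. Its residual vanishes unless $\|w\|\le R_\lambda$ and $\lambda\le1$. There its norm is at most $4Ar/t^2\le8A$.

Gaussian concentration gives $\big|\|z\|-\sqrt D\big|\le A$ except with probability $Ce^{-c\sigma^2D}$. On this event,
$$\|Y_k\|=\max\{\|z\|,R_{\lambda_k}\}\le2\sqrt D.$$
Since $\lambda_N\ge1$, we have $\|Y_N\|=\sqrt D+3A$. Hence $\Delta\ge2\tau A=\tau\sigma\sqrt D/64$.

It remains to bound the loss. For each $k$, except with a further probability $Ce^{-c\sigma^2D}$, we have $\|\varepsilon\|^2\ge D/2$ and $\varepsilon\cdot Y_k\ge-\sigma\sqrt D\,\|Y_k\|/16$. Then
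$$\|Y_k+\sigma\varepsilon\|^2\ge R_{\lambda_k}^2+\sigma^2D/4.$$
Since $h\le\sigma$, every $\lambda\in J_k$ satisfies
$$R_\lambda^2-R_{\lambda_k}^2\le16Ah\sqrt D\le\sigma^2D/8.$$
The training state therefore lies outside the support of the residual. We conclude that $\mathcal L(f)\le CA^2e^{-c\sigma^2D}$. Decreasing $c$ absorbs the factor $A^2$. $\square$

## Appendix C: Limitations

The results are theoretical, and we ran no experiments. The polynomials are unoptimized and too large to certify current image models numerically. They show that the objective is sound, not that it needs fewer teacher calls in total than rollouts.

The guarantees for deterministic teachers use early stopping at $\tau>0$. We do not bound the Fisher information of a general guided teacher. Theorem 6(b) avoids that hypothesis only by giving the student the sampler's noise.

Theorem 2 applies to the output of any optimizer. Corollary 5, however, needs a regret bound, and we do not prove one for deep networks or for updates that detach the Jacobian-vector product.
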